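# EXACT SENSITIVITY ANALYSIS OF QUASICONVEX VECTOR EQUILIBRIUM PROBLEMS WITH THE PARETO ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study weak vector equilibrium problems on compact convex sets whose bifunctions are continuous, cone-quasiconvex in the second variable, and nowhere strictly negative on the diagonal. For the Pareto order, in spaces whose dual separates points, we determine for every $r>0$ all solution sets that arise from perturbing the bifunction by less than $r$ within this class. In normed spaces this gives the exact modulus of continuity of the solution mapping, and an upper bound when the constraint set also moves. It also replaces the strict concavity-type hypothesis of Kimura and Yao by a condition that is necessary and sufficient for continuity under all perturbations in the class. For other solid cones the upper bounds and the sufficiency remain valid, and their converses hold in a larger class of perturbations.

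*Key words and phrases:* Vector equilibrium problem, Sensitivity, Modulus of continuity, Fixed point index.

## 1. Introduction

Let $X$ be a subset of a real Hausdorff topological vector space $\mathfrak X$. Let $Z\ne\{0\}$ be a real topological vector space, ordered by a pointed convex cone $C$ with $\operatorname{int}C\neq\emptyset$. Given Hausdorff spaces $\Gamma,\Lambda$ and mappings $A:\Lambda\to2^X$ and $f:\Gamma\times X\times X\to Z$, the parametric vector equilibrium problem reads

$$\text{(PVEP)}\qquad\text{find }x\in A(\lambda)\text{ with }f(p,x,y)\notin-\operatorname{int}C\text{ for every }y\in A(\lambda).$$

We write $t=(p,\lambda)$ and denote the solution set by $\Omega(t)$. The family $(A,f)$ is called *admissible* if

- (A1) $A$ is continuous, with nonempty compact convex values;
- (A2) $f$ is $C$-continuous and $(-C)$-continuous, and $f(p,x,x)\notin-\operatorname{int}C$ for all $p,x$;
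- (A3) $f(p,x,\cdot)$ is $C$-quasiconvex on $A(\lambda)$ for all $p,\lambda$ and $x\in A(\lambda)$.

Kimura and Yao [17, Theorem 6.3] proved that $\Omega$ is continuous for an admissible family if every $f(p,\cdot,y)$ is strictly $(-C)$-properly quasiconvex. Their theorem gives no rate. Its extra hypothesis forces the solution sets to be convex, and to be singletons when $f(p,x,x)=0$.

Other sufficient conditions use Slater-type inequalities [1, 15], strict monotonicity and linear scalarization [6, 11], or, for vector variational inequalities, degree conditions [20]. Hölder estimates are known under strong pseudomonotonicity [3] and for approximate solutions [2]. Gap function conditions as in [21] are necessary as well as sufficient, but they are conditions on the perturbed problems.

Our aim is to compute, from the unperturbed problem alone, exactly what a perturbation of a given size can do. For $Z=\mathbb R^k$ and $C=\mathbb R^k_+$ we prove the following.

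1. If $\mathfrak X^*$ separates points, two conditions characterize the closed $G_\delta$ sets that are solution sets of admissible bifunctions at distance less than $r$ from a given one (Theorem 3.1). Here $r$ need not be small.
2. If $\mathfrak X$ is normed, the worst Hausdorff displacement of the solution set equals an explicit quantity $\mu(r)$. The same function bounds the displacement when the constraint set moves (Theorem 6.1).
3. A condition on the unperturbed problem implies continuity of $\Omega$ in every admissible family. It is also necessary if $\mathfrak X^*$ separates points (Theorem 6.2).

No concavity, monotonicity or uniqueness is assumed. Theorem 6.3 treats arbitrary $C$ and contains [17, Theorem 6.3].

The topological ideas have precedents. O'Neill [18] related the stability of fixed points to their index, and versions for games appear in [12, 13]. For equations in $\mathbb R^n$, perturbations of a prescribed size are studied through sublevel sets and extension problems in [7, 8, 9]. Those perturbations are arbitrary continuous maps, whereas ours must preserve both the diagonal condition and the quasiconvexity of every criterion. The usual nonlinear scalarization then gives the wrong answer (Example 1), and we replace it by a radial one.

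Section 2 introduces this scalarization and its index. Section 3 proves the characterization. Sections 4–6 treat upper semicontinuity, lower semicontinuity and continuity, and Section 7 gives applications.

## 2. Preliminaries

**Definition 2.1** (see [17]). A $Z$-valued map $u$ is *$C$-quasiconvex* if $\{y:u(y)\in z-C\}$ is convex for every $z\in Z$. It is *$C$-continuous* if, for every $x$ and $c\in\operatorname{int}C$, we have $u(x')\in u(x)-c+\operatorname{int}C$ for all $x'$ near $x$.

**Until Theorem 6.3 we take $Z=\mathbb R^k$ and $C=\mathbb R^k_+$**, with $k\ge1$ and the maximum norm $|\cdot|$. The continuity in (A2) is then ordinary continuity, and (A3) says that every component is quasiconvex.

An *admissible problem* $(K,g)$ consists of a nonempty compact convex set $K\subset\mathfrak X$ and a continuous map $g:K\times K\to\mathbb R^k$ such that each $g_i(x,\cdot)$ is quasiconvex and $\max_i g_i(x,x)\ge0$. Its solution set is $S(g)$, and $\|g\|=\max|g|$. We fix such a problem. Unless stated otherwise, topological notions for subsets of $K$ are relative to $K$.

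**Definition 2.2.** The *radial scalarization* of $g$ is
$$\hat g(x,y)=\max_{1\le i\le k}\ \min_{z\in[x,y]}g_i(x,z).$$
We put
$$d(x)=\max_i g_i(x,x),\qquad m(x)=\min_{y\in K}\max_i g_i(x,y),\qquad\hat m(x)=\min_{y\in K}\hat g(x,y).$$

A subscript $h$ indicates the same objects for another problem $h$.

**Lemma 2.1.** *The function $\hat g$ is continuous, and is quasiconvex in $y$. Moreover $\hat g\le\max_i g_i$ and $\hat g(x,x)=d(x)$. If $(K,h)$ is admissible, then $|\hat g-\hat h|\le\|g-h\|$.*

*Proof.* Writing $z=x+\theta(y-x)$ with $\theta\in[0,1]$ gives everything except quasiconvexity. Fix $x$ and $i$, and let $B$ be a sublevel set of $g_i(x,\cdot)$. If $x\in B$, every segment $[x,y]$ meets $B$. Otherwise $[x,y]$ meets $B$ exactly when $y-x\in\bigcup_{a\ge1}a(B-x)$. This union is convex, because $a(B-x)+b(B-x)=(a+b)(B-x)$ for $a,b>0$. So each inner minimum is quasiconvex in $y$, and hence so is their maximum. ∎

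The functions $\hat m\le m\le d$ are continuous. Put
$$S=S(g)=\{m\ge0\},\qquad S^+=\{m>0\},\qquad N=\{\hat m=d\}.$$
The points of $S^+$ are the *strict solutions*. On $N$ we have $\hat m=m=d\ge0$, so $N\subset S$.

A map between compact convex sets is called *finite* if it is continuous and its range lies in a polytope contained in the target. The next lemma is Browder's selection argument [5].

**Lemma 2.2.** *Let $F_1,\dots,F_l\subset K$ be closed. Let $q_1,\dots,q_l:K\times K\to\mathbb R$ be continuous, and quasiconvex in the second variable. Suppose that for each $x$ some $y$ satisfies $q_j(x,y)<0$ for all $j$ with $x\in F_j$. Then there are a finite partition of unity $(\beta_\nu)$ and points $y_\nu\in K$ such that $s(x)=\sum_\nu\beta_\nu(x)y_\nu$ satisfies $q_j(x,s(x))<0$ on $F_j$ for every $j$.*

*Proof.* A point $y$ that serves for $x$ also serves for all points near $x$. Take a finite subcover and a subordinate partition of unity. The points that serve for a given $x$ form a convex set. ∎

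Let $s:K\to K$ be finite, with range in a polytope $Q\subset K$. Let $V\subset K$ be open, with no fixed point of $s$ on $\partial V$. We write $\operatorname{ind}(s,V)$ for the classical fixed point index of $s|_Q$ on $V\cap Q$. We use the following standard facts [14].

- The index does not depend on $Q$. It is invariant under linear homotopies that have no fixed points on $\partial V$.
- It depends on $V$ only through the fixed points in $V$, and vanishes if there are none. Also $\operatorname{ind}(s,K)=1$.
- If the fixed points in $V$ lie in the relative interior of $Q$, the index is the Brouwer degree of $x-s(x)$.
- If $a:K\to L$ and $b:L\to K$ are finite and $ba$ has no fixed point on $\partial V$, then
$$\operatorname{ind}(ba,V)=\operatorname{ind}(ab,b^{-1}(V)).\tag{1}$$

**Definition 2.3.** A map $s:K\to K$ *descends* on a set $B$ if $\hat g(x,s(x))<d(x)$ for all $x\in B$. For an open set $V$ with $N\cap\partial V=\emptyset$, put
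$$\operatorname{Ind}V=\operatorname{ind}(s,V),$$
where $s$ is any finite map that descends on $\partial V$.

Such a map exists by Lemma 2.2, and it has no fixed point on $\partial V$. Convex combinations of descending maps descend, so the choice of $s$ does not matter.

Moreover, $\operatorname{Ind}V$ depends only on $V\cap N$. To compare two sets $V,V'$ with the same trace on $N$, choose $s$ descending on $(\operatorname{cl}V\cup\operatorname{cl}V')\setminus(V\cap V')$. Thus every *piece*, by which we mean a relatively open and closed subset of $N$, has an index. The empty piece has index $0$ and $N$ has index $1$. In particular, every admissible problem is solvable.

We also need a classical consequence of Hopf's theorem [16, Chapter 5].

**Lemma 2.3.** *Let $W\subset\mathbb R^n$, $n\ge1$, be open and connected, and let $B\subset W$ be a closed ball. A continuous map $v:W\to\mathbb R^n$ with compact zero set can be changed on a compact subset of $W$ so that its zeros lie in $\operatorname{int}B$. If its degree is zero, it can be changed on a compact subset so that it has no zeros.*

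*Proof.* Smoothing near the zero set and Sard's theorem make the zero set finite. A compactly supported homeomorphism of $W$ carries this finite set into $\operatorname{int}B$, and we compose $v$ with its inverse. These changes preserve the degree. If the degree is zero, Hopf's theorem extends the restriction to $\partial B$ over $B$ without zeros. For $n=1$, the two boundary values have the same sign. ∎

## 3. Existence of Perturbations with Prescribed Solutions

Every point of a convex subset of $\mathfrak X$ has a base of star-shaped relative neighborhoods. Hence each component $V$ of an open set $G\subset K$ is open and polygonally connected, and $\partial V\cap G=\emptyset$.

We first adapt O'Neill's relocation of fixed points [18]; compare also [12]. The space need not be locally convex, and the prescribed points may be extreme points of $K$.

**Lemma 3.1.** *Let $G\subset K$ be open, let $D\subset K$, and let $s:K\to K$ be a finite map whose fixed points lie in $G$. Suppose that $\operatorname{ind}(s,V)=0$ for every component $V$ of $G$ that misses $D$. Then some finite map agrees with $s$ on $K\setminus G$ and has all its fixed points in $D$.*

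*Proof.* If $K$ is a point, the index condition gives $D=K$. Otherwise choose a polytope $Q_0\subset K$ of positive dimension containing $s(K)$.

*Step 1: reduction to a polytope.* The fixed point set is compact, so it meets only finitely many components of $G\cap Q_0$. Let $V_1,\dots,V_l$ be the components of $G$ that it meets. Choose $a_j\in V_j\cap D$ whenever this set is nonempty.

Adjoin finitely many polygonal paths to $Q_0$ and take the convex hull. This gives a polytope $Q\subset K$ such that the fixed points in $V_j$, and $a_j$ if it was chosen, lie in a single component $W_j$ of $G\cap Q$. Put $W=\bigcup_jW_j$. Identify the affine hull of $Q$ with $\mathbb R^n$; interiors and boundaries below refer to $\mathbb R^n$.

*Step 2: moving into the interior.* Take $b\in\operatorname{int}Q$ and a continuous $\eta:Q\to[0,1]$ that is positive exactly on $W$. The map $s_1=(1-\eta)s+\eta b$ agrees with $s$ on $Q\setminus W$. So it has the same index on each $W_j$, and its fixed points lie in $W\cap\operatorname{int}Q$.

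The set $W_j^\circ=W_j\cap\operatorname{int}Q$ is connected, since a path in $W_j$ can be contracted slightly towards $b$. On $W_j^\circ$, the field $v(x)=x-s_1(x)$ has compact zero set and degree $\operatorname{ind}(s,V_j)$.

*Step 3: relocating the zeros.* If $V_j$ misses $D$, remove the zeros in $W_j^\circ$ by Lemma 2.3. Otherwise choose a closed ball in $W_j^\circ$ so near $a_j$ that the convex hull $B_j$ of the ball and $a_j$ lies in $W_j$. Then $B_j\setminus\{a_j\}\subset\operatorname{int}Q$. Move the zeros into $\operatorname{int}B_j$ by Lemma 2.3. Call the resulting field on $Q$ $v_1$.

There is a retraction of $B_j\setminus\{a_j\}$ onto $\partial B_j\setminus\{a_j\}$. If $a_j\in\operatorname{int}B_j$, take the radial one. Otherwise the pair is homeomorphic to a closed half-space and its boundary hyperplane. Extend these retractions by the identity to a continuous map $\varrho$, defined on $Q$ minus the points $a_j$.

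Let $\chi:Q\to[0,1]$ be continuous, equal to $1$ off $W$, and zero exactly at the $a_j$. Put $w=\chi\cdot(v_1\circ\varrho)$ and $w(a_j)=0$. Since $v_1$ is bounded, $w$ is continuous. Its only zeros are the $a_j$.

*Step 4: returning to $K$.* Let $\Pi$ be the Euclidean projection onto $Q$, and put $s_2(x)=\Pi(x-w(x))$. An interior fixed point of $s_2$ is a zero of $w$. The same holds on $\partial Q$, because there $x-w(x)\in[x,s_1(x)]\subset Q$. Also $s_2=s$ on $Q\setminus W$.

Thus $s_2$ and $s$ together define a continuous map from the closed set $Q\cup(K\setminus G)$ into $Q$. Extend it to a map $K\to Q$ using Tietze's theorem and $\Pi$. Its fixed points lie in $Q$, so they are among the $a_j$. ∎

**Definition 3.1.** For $r>0$ let
$$G_r=\{x\in K:\hat m(x)>-r,\ d(x)<r\}.$$
A component $V$ of $G_r$ is *essential* if $m<r$ on $\operatorname{cl}V$ and $\operatorname{Ind}V\ne0$. The collection of essential components is denoted by $\mathcal E_r$.

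The index here is defined because $N\cap\{m<r\}\subset G_r$. We can now state the central result.

**Theorem 3.1.** *Let $(K,g)$ be admissible, let $r>0$, and suppose that $\mathfrak X^*$ separates points. A set $D\subset K$ equals $S(h)$ for some admissible problem $(K,h)$ with $\|h-g\|<r$ if and only if $D$ is a closed $G_\delta$ set and*

(i) *$\{m\ge r\}\subset\operatorname{int}D$ and $D\subset\{m>-r\}$;*

(ii) *$D$ meets every $V\in\mathcal E_r$.*

*Proof of necessity.* Let $D=S(h)=\{m_h\ge0\}$ and $r_0=\|h-g\|<r$. Then $D$ is a closed $G_\delta$ set, and $|m_h-m|\le r_0$ gives (i).

Let $V$ be a component of $G_r$ that misses $D$ and has $m<r$ on $\operatorname{cl}V$. Choose $\rho\in(r_0,r)$ with $m<\rho$ on $\operatorname{cl}V$, and put $V'=V\cap G_\rho$. Then
$$\operatorname{cl}V'\subset V,\qquad\partial V'\cap G_\rho=\emptyset,\qquad N\cap V'=N\cap V.$$

For each $x\in\operatorname{cl}V'$ there is $y$ with $\hat h(x,y)<0$. If $x\in\partial V'$, we can also require $\hat g(x,y)<d(x)$. This is automatic when $d(x)\ge\rho$. Otherwise $\hat m(x)\le-\rho$, and a minimizer of $\hat g(x,\cdot)$ satisfies both inequalities.

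Lemma 2.2 gives a finite map $s$ that descends on $\partial V'$ and satisfies $\hat h(x,s(x))<0\le\hat h(x,x)$ on $\operatorname{cl}V'$. It has no fixed point there, so $\operatorname{Ind}V=\operatorname{Ind}V'=0$. This proves (ii).

*Proof of sufficiency.* Let $D$ be as stated, and put $F=K\setminus\operatorname{int}D$. By (i), $m<r$ on $F$.

*Step 1: a map without fixed points outside $D$.* Put
$$F_1=\{\hat m\le-r\},\qquad F_2=F\cap\{d\ge r\},\qquad G=K\setminus(F_1\cup F_2).$$
By Lemma 2.2 there is a finite map $s$ with
$$\hat g(x,s(x))<d(x)\ \text{ on }F_1,\qquad\max_i g_i(x,s(x))<r\ \text{ on }F_2.\tag{2}$$
The two requirements are compatible, since on $F_2$ the second implies the first. In particular $s$ descends on $K\setminus G$, and its fixed points lie in $G$.

We have $G\setminus D\subset G_r\subset G$. So a component $V$ of $G$ that misses $D$ is a component of $G_r$, and $\operatorname{cl}V\subset F$. By (ii), $\operatorname{ind}(s,V)=\operatorname{Ind}V=0$. By Lemma 3.1 we may therefore assume, keeping (2), that all fixed points of $s$ lie in $D$.

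By compactness, every $\rho\in(0,r)$ close enough to $r$ has the following properties. We fix such a $\rho$.

- (a) $m\ge-\rho$ on $D$.
- (b) $s$ descends on $\{\hat m\le-\rho\}$.
- (c) $\max_i g_i(x,s(x))<\rho$ whenever $x\in F$ and $d(x)\ge\rho$.

*Step 2: separation for one criterion.* Put $U=K\setminus D$ and $L_i(x)=\{y:g_i(x,y)\le-\rho\}$. We claim that for each $x\in U$ there is an $i$ with
$$x\notin\operatorname{co}\big(L_i(x)\cup\{s(x)\}\big).\tag{3}$$

Since $s(x)\ne x$, the ray $\{x+\theta(x-s(x)):\theta\ge0\}$ meets $K$ in a possibly degenerate segment $[x,z]$. If (3) fails for every $i$, this segment meets every $L_i(x)$. Hence $\hat g(x,z)\le-\rho<d(x)$. By (b), also $\hat g(x,s(x))<d(x)$. As $x\in[z,s(x)]$, quasiconvexity gives $\hat g(x,x)<d(x)$, a contradiction.

Fix $M>\|g\|$. The convex hull in (3) is compact, so a continuous linear functional strictly separates it from $x$ [19, Theorem 3.21]. After scaling, we obtain $\xi\in\mathfrak X^*$ with
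$$\xi(y-x)<-M\qquad\text{for all }y\in L_i(x)\cup\{s(x)\}.\tag{4}$$
The graphs of $L_i$ and $s$ are compact. Hence (4) holds, with the same $i$ and $\xi$, at all points near $x$.

The set $U$ is locally compact and $\sigma$-compact, hence paracompact. Take a locally finite partition of unity $(\chi_\nu)$ on $U$ and pairs $(i_\nu,\xi_\nu)$ such that (4) holds for this pair wherever $\chi_\nu>0$. For $x\in U$ and $y\in K$ define
$$w_i(x)=\sum_{i_\nu=i}\chi_\nu(x),$$
$$\ell_i(x,y)=k\sum_{i_\nu=i}\chi_\nu(x)\,\xi_\nu(y-x)-M\max\{0,1-kw_i(x)\}.$$
Each $\ell_i$ is continuous, and is affine in $y$. At each $x$ some $w_i(x)$ is at least $1/k$. Therefore
$$\ell_i(x,\cdot)\le-M\ \text{ on }L_i(x)\cup\{s(x)\}\ \text{ for all }i,\qquad\max_i\ell_i(x,x)=0.\tag{5}$$

*Step 3: the perturbation.* Let $\tau(a)=a-\max\{-\rho,\min\{a,\rho\}\}$ and $g_i^0=\tau\circ g_i$. The function $\tau$ is nondecreasing and vanishes on $[-\rho,\rho]$. So $g_i^0$ is quasiconvex in $y$, and $|g_i^0-g_i|\le\rho$.

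Since $D$ is a closed $G_\delta$ set, it is the zero set of a continuous function $\varepsilon:K\to[0,r-\rho)$. Define
$$h_i(x,y)=\begin{cases}\max\big\{g_i^0(x,y)-\varepsilon(x),\ \min\{0,\ell_i(x,y)\}\big\},&x\in U,\\ g_i^0(x,y),&x\in D.\end{cases}$$

For $x\in U$ we have $\min\{0,\ell_i\}\le g_i^0$. Indeed, $g_i^0\ge0$ off $L_i(x)$, and $\ell_i\le-M\le g_i^0$ on $L_i(x)$. Consequently
$$g_i^0(x,y)-\varepsilon(x)\le h_i(x,y)\le g_i^0(x,y)\qquad\text{on }K\times K.$$
This shows that $h$ is continuous also at the points of $D\times K$, and that $\|h-g\|<r$.

Each $h_i(x,\cdot)$ is quasiconvex, because $\min\{0,\ell_i(x,\cdot)\}$ is a nondecreasing function of an affine function. The diagonal condition follows from (5) on $U$, and from $\tau(d(x))\ge0$ on $D$. So $(K,h)$ is admissible.

If $x\in D$, then $m_h(x)=\tau(m(x))\ge0$ by (a), so $x\in S(h)$.

If $x\in U$, there is a point $y\in(x,s(x)]$ with $\max_i g_i(x,y)<\rho$. When $d(x)\ge\rho$, take $y=s(x)$ and use (c). Otherwise take $y$ near $x$. For every $i$ we then have $g_i^0(x,y)\le0$, and $\ell_i(x,y)<0$ by (5). Thus $h_i(x,y)<0$ for every $i$, and $x\notin S(h)$. Hence $S(h)=D$. ∎

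**Example 1.** Let $K=[0,1]$ and
$$g(x,y)=\big((y-x)(2y-x),\ \min\{0,2y-x\}\big).$$
The two components are never negative together, so $m=d=0$ and $S=K$. On the other hand $\hat m(x)=-x^2/8$, so $N=\{0\}$. For $r\le1/8$, the attainable solution sets are exactly the closed sets that meet $[0,\sqrt{8r})$.

The scalar problem $\max\{g_1,g_2\}$ has the same solutions. For it $G_r=K$, and every nonempty closed set is attainable. So the usual scalarization does not detect that the solution $0$ is stable.

## 4. Upper Semicontinuity of Ω

A family *passes through* $(K,g)$ at $t_0=(p_0,\lambda_0)$ if $A(\lambda_0)=K$ and $f(p_0,\cdot,\cdot)=g$ on $K\times K$. The sets $X,\Gamma,\Lambda$ may depend on the family. A point $x_0\in K$ *persists* if each of its neighborhoods in $\mathfrak X$ meets $\Omega(t)$ for all $t$ near $t_0$. Thus $\Omega$ is l.s.c. at $t_0$ exactly when every solution persists.

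The following facts are known; compare [1] and [17, Theorems 4.1 and 5.1].

**Proposition 4.1.** *Under (A1) and (A2), $\Omega$ is u.s.c., and every strict solution persists.*

*Proof.* By Berge's maximum theorem [4], the function $\min_{y\in A(\lambda)}\max_i f_i(p,x,y)$ is continuous in $(t,x)$. So $\Omega$ is the intersection of the compact-valued u.s.c. mapping $A$ with a closed mapping, and is u.s.c. The second assertion follows from the same continuity and the lower semicontinuity of $A$. ∎

When $\mathfrak X$ is normed, let $\mathcal H$ denote the Hausdorff distance. For $\delta,r>0$, an admissible problem $(L,h)$ is *$(\delta,r)$-close* to $(K,g)$ if $\mathcal H(K,L)<\delta$ and
$$|h(x',y')-g(x,y)|\le r$$
whenever $x,y\in K$ and $x',y'\in L$ satisfy $\|x-x'\|<\delta$ and $\|y-y'\|<\delta$. Corresponding points of $[x,y]$ and $[x',y']$ are then also less than $\delta$ apart. So for such points
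$$|\hat h(x',y')-\hat g(x,y)|\le r,\qquad|m_h(x')-m(x)|\le r.\tag{6}$$

Let $\mathcal P_r$ be the set of admissible $h$ on $K$ with $\|h-g\|<r$, and put
$$\mu^+(r)=\sup\{\operatorname{dist}(x,S):m(x)>-r\}.$$

**Theorem 4.1.** *Let $\mathfrak X$ be normed and $(K,g)$ admissible. Then*
$$\sup_{h\in\mathcal P_r}\ \sup_{x\in S(h)}\operatorname{dist}(x,S)=\mu^+(r).$$
*If $(L,h)$ is $(\delta,r)$-close to $(K,g)$, then $\operatorname{dist}(x',S)\le\mu^+(3r)+\delta$ for all $x'\in S(h)$.*

*Proof.* For $h\in\mathcal P_r$ we have $S(h)\subset\{m>-r\}$. The solution sets of $g+(\rho,\dots,\rho)$, for $0<\rho<r$, exhaust this set. For the last assertion, choose $x\in K$ with $\|x-x'\|<\delta$. Then $m(x)\ge-r>-3r$ by (6). ∎

## 5. Lower Semicontinuity of Ω

For normed $\mathfrak X$, and with $\inf\emptyset=\infty$, define
$$\mu^-(x_0,r)=\min\Big\{\operatorname{dist}\big(x_0,\{m\ge r\}\big),\ \inf_{V\in\mathcal E_r}\ \sup_{x\in V}\|x-x_0\|\Big\}.$$

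**Theorem 5.1.** *Let $\mathfrak X$ be normed and $(K,g)$ admissible. For all $x_0\in K$ and $r>0$,*
$$\sup_{h\in\mathcal P_r}\operatorname{dist}(x_0,S(h))=\mu^-(x_0,r).$$

*Proof.* Conditions (i) and (ii) of Theorem 3.1 give the inequality $\le$.

For the converse, let $0\le R<\mu^-(x_0,r)$ and $B=\{x\in K:\|x-x_0\|\le R\}$. Choose $\rho\in(0,r)$ with $m<\rho$ on $B$, and put $D_0=\{m\ge\rho\}$. An essential component that misses $D_0$ meets the compact subset $N\cap\{m\le\rho\}$ of $G_r$. So there are only finitely many such components. Add to $D_0$ one point outside $B$ from each of them. The resulting closed set misses $B$ and satisfies the conditions of Theorem 3.1. ∎

The same function controls perturbations of the constraint set.

**Theorem 5.2.** *Let $\mathfrak X$ be normed, and let $(L,h)$ be $(\delta,r)$-close to the admissible problem $(K,g)$. Then*
$$\operatorname{dist}(x_0,S(h))\le\mu^-(x_0,3r)+\delta\qquad\text{for all }x_0\in K.$$

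*Proof.* Partitions of unity give finite maps $a:K\to L$ and $b:L\to K$ that move every point by less than $\delta$. By (6), $m(x)\ge r$ implies $a(x)\in S(h)$. It remains to show that, for $V\in\mathcal E_{3r}$, some point of $S(h)$ is at distance less than $\delta$ from $\operatorname{cl}V$.

Suppose not. Then $m<r$ on $\operatorname{cl}V$. At each point of $\partial V$ we have $d\ge3r$ or $\hat m\le-3r$, so $d-\hat m>2r$ there. By Lemma 2.2 there is a finite map $s$ with $\hat g(x,s(x))<d(x)-2r$ on $\partial V$. Put $c=a\circ s$. For $x\in\partial V$, (6) gives
$$\hat g(x,b(c(x)))\le\hat h(a(x),c(x))+r\le\hat g(x,s(x))+2r<d(x).$$
If $x'\in L$ and $x=b(x')\in\partial V$, then
$$\hat h(x',c(b(x')))\le\hat g(x,s(x))+r<d(x)-r\le\hat h(x',x').$$

So $bc$ descends on $\partial V$, and $cb$ descends for $h$ on the boundary of $b^{-1}(V)$. By (1),
$$\operatorname{Ind}V=\operatorname{Ind}_h b^{-1}(V).$$
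The right side is zero, because $b^{-1}(\operatorname{cl}V)$ contains no solution of $h$. This contradicts $V\in\mathcal E_{3r}$. ∎

The qualitative counterpart needs no norm. Let $E$ be the set of points of $K$ each of whose neighborhoods contains a piece of nonzero index. Clearly $E\subset N$.

**Theorem 5.3.** *Let $(K,g)$ be admissible in a Hausdorff topological vector space $\mathfrak X$.*

(i) *Every point of $\operatorname{cl}S^+\cup E$ persists in every admissible family through $(K,g)$.*

(ii) *If $\mathfrak X^*$ separates points, every other point of $K$ fails to persist in some admissible family through $(K,g)$ with $A\equiv K$.*

*Proof.* (i) Proposition 4.1 covers $\operatorname{cl}S^+$. Let $Y$ be a piece of nonzero index, and let $O\supset Y$ be open in $\mathfrak X$. It suffices to show that $\Omega(t)$ meets $O$ for all $t$ near $t_0$. Suppose that this fails along a net $t_\alpha\to t_0$, and denote the corresponding problems by $(K_\alpha,g_\alpha)$.

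In this part, closures and boundaries of $W$ are taken in $\mathfrak X$. Choose an open set $W\supset Y$ with $\operatorname{cl}W\subset O$ and $N\cap\operatorname{cl}W=Y$. Lemma 2.2 gives a map $s=\pi\beta$ that descends on $K\cap\partial W$. Here $\beta$ maps $K$ into a standard simplex $\Delta$, and $\pi(u)=\sum_\nu u_\nu y_\nu$. Since $K$ is compact and $\mathfrak X$ is completely regular, $\beta$ extends continuously to a map $\mathfrak X\to\Delta$.

After passing to a subnet, choose $y_\nu^\alpha\in K_\alpha$ with $y_\nu^\alpha\to y_\nu$. Put $\pi_\alpha(u)=\sum_\nu u_\nu y_\nu^\alpha$.

Eventually $\pi_\alpha\beta$ descends for $g_\alpha$ on $K_\alpha\cap\partial W$. Otherwise, since $A$ is u.s.c., points of failure would cluster at some $x\in K\cap\partial W$. The radial scalarization is jointly continuous in $(t,x,y)$ for $x,y\in A(\lambda)$, so $s$ would fail to descend at $x$.

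As $g_\alpha$ has no solution in $\operatorname{cl}W$, formula (1) now gives
$$\operatorname{ind}(\beta\pi_\alpha,\pi_\alpha^{-1}(W))=0,\qquad\operatorname{ind}(\beta\pi,\pi^{-1}(W))=\operatorname{Ind}Y\neq0.\tag{7}$$

The fixed points of $\beta\pi$ in $\pi^{-1}(\operatorname{cl}W)$ form a compact subset of $\pi^{-1}(W)$. Let $B\subset\Delta$ be an open neighborhood of this set with $\pi(\operatorname{cl}B)\subset W$. We have $\pi_\alpha\to\pi$ and $\beta\pi_\alpha\to\beta\pi$ uniformly on the compact set $\Delta$. So eventually:

- $\pi_\alpha(\operatorname{cl}B)\subset W$;
- all fixed points of $\beta\pi_\alpha$ in $\pi_\alpha^{-1}(\operatorname{cl}W)$ lie in $B$;
- the linear homotopy from $\beta\pi_\alpha$ to $\beta\pi$ has no fixed point on $\partial B$.

The two indices in (7) are therefore equal, a contradiction.

(ii) Let $U$ be an open neighborhood of $x_0$ in $K$ that contains no strict solution and no piece of nonzero index. Choose a continuous $\chi:K\to[0,1]$ with $\chi(x_0)=0$ and $\chi=1$ off $U$. Put $D=S\cap\{\chi\ge1/2\}$.

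This is a closed $G_\delta$ set, and $S^+\subset\operatorname{int}D$. For any $r>0$ and $V\in\mathcal E_r$, the piece $V\cap N$ is not contained in $U$, so it meets $D$. By Theorem 3.1 there are admissible $h_n$ with $\|h_n-g\|<1/n$ and $S(h_n)=D$.

Take $X=K$, $A\equiv K$ and $\Gamma=\{0,1,\frac12,\dots\}$. Put $f(0,\cdot,\cdot)=g$ and $f(1/n,\cdot,\cdot)=h_n$. This family is admissible, and $x_0\notin D$ does not persist. ∎

## 6. Continuity of Ω

Combining Theorems 4.1, 5.1 and 5.2 gives the modulus of continuity.

**Theorem 6.1.** *Let $\mathfrak X$ be normed, let $C=\mathbb R^k_+$, and let $(K,g)$ be admissible. Put*
$$\mu(r)=\max\Big\{\mu^+(r),\ \sup_{x_0\in S}\mu^-(x_0,r)\Big\}.$$
*Then for every $r>0$:*

(i) *$\displaystyle\sup_{h\in\mathcal P_r}\mathcal H(S(h),S)=\mu(r)$;*

(ii) *$\mathcal H(S(h),S)\le\mu(3r)+\delta$ whenever $(L,h)$ is $(\delta,r)$-close to $(K,g)$.*

Proposition 4.1 and Theorem 5.3 give the qualitative form.

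**Theorem 6.2.** *Let $\mathfrak X$ be a Hausdorff topological vector space, let $C=\mathbb R^k_+$, and let $(K,g)$ be admissible. If*
$$S=\operatorname{cl}S^+\cup E,\tag{8}$$
*then $\Omega$ is continuous at $t_0$ for every admissible family passing through $(K,g)$ at $t_0$. If $\mathfrak X^*$ separates points, the converse holds.*

**Example 2.** Let $k=1$, $K=[-1,1]$ and $g(x,y)=x(x-y)+(\max\{x,0\})^2$. Then $m(x)=x^2+x$ for $x\le0$, and $m(x)=2x^2-x$ for $x\ge0$. Hence
$$S=\{-1,0\}\cup[\tfrac12,1],\qquad S^+=(\tfrac12,1],\qquad N=\{-1,0,1\}.$$
The map $s(x)=\max\{-1,\min\{2x,1\}\}$ descends off $N$. So the three points of $N$ have indices $1,-1,1$, and (8) holds. The one-sided slopes of $m$ at its zeros are $\pm1$, which gives $\mu(r)=r+O(r^2)$. Here $S$ is disconnected, and the strict solutions are not dense in it.

We now return to arbitrary $Z$ and $C$. Fix $e\in\operatorname{int}C$ and consider the Gerstewitz functional [10]
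$$\sigma(z)=\inf\{a\in\mathbb R:z\in ae-C\}.$$
It is finite, sublinear and $C$-monotone, and $\sigma(z+ae)=\sigma(z)+a$. Moreover $\{\sigma<0\}=-\operatorname{int}C$ and $\{\sigma\le0\}=-\operatorname{cl}C$. Put $|z|_e=\max\{\sigma(z),\sigma(-z)\}$.

A family or a single problem is *$e$-admissible* if it satisfies (A1) and (A2), and its composition with $\sigma$ is quasiconvex in $y$ on the constraint sets.

**Theorem 6.3.** *Let $C$ be any solid pointed convex cone. Then the results of Sections 3–5 and Theorems 6.1 and 6.2 hold, under their respective assumptions on $\mathfrak X$, after the following changes:*

- *"admissible" is replaced by "$e$-admissible";*
- *$|\cdot|$ is replaced by $|\cdot|_e$;*
- *all auxiliary objects are computed from the scalar problem $\sigma\circ g$.*

*Every admissible family is $e$-admissible. In particular, the upper bounds and the sufficiency of (8) hold for all admissible families.*

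*Proof.* Every $c\in\operatorname{int}C$ dominates a positive multiple of $e$. So the two continuity requirements in (A2) together mean continuity for the seminorm $|\cdot|_e$. Also $|\sigma(z)-\sigma(z')|\le|z-z'|_e$. Hence composition with $\sigma$ turns $e$-admissible data into scalar admissible data. It preserves solution sets and does not increase distances.

Conversely, let $\psi$ be a scalar admissible function on $K\times K$, and put $h=g+(\psi-\sigma\circ g)e$. Then $h$ is $e$-admissible, $\sigma\circ h=\psi$, and $|h-g|_e=|\psi-\sigma\circ g|$. So every assertion reduces to the case $k=1$.

Finally, if $u$ is $C$-quasiconvex, then $\{\sigma\circ u<a\}=\bigcup_{b<a}\{u\in be-C\}$ is an increasing union of convex sets. ∎

In [17, Theorem 6.1], solvability is assumed in place of (A3). The sharp form of that variant is simpler.

**Proposition 6.1.** *Let $C$ be any solid pointed convex cone and $K$ a compact convex set. Let $g$ satisfy (A2) on $K\times K$, and suppose $S\neq\emptyset$. Then $\Omega$ is continuous at $t_0$ for every family through $(K,g)$ that satisfies (A1) and (A2) and has nonempty solution sets if and only if $S$ is a singleton or $S=\operatorname{cl}S^+$.*

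*Proof.* Sufficiency follows from Proposition 4.1, applied to $\sigma\circ f$.

For necessity, let $x_0\in S\setminus\operatorname{cl}S^+$ and $x_1\in S\setminus\{x_0\}$. Choose a closed neighborhood $F$ of $x_0$ that misses $S^+\cup\{x_1\}$. Since $K$ has no isolated points, the open set
$$B_n=\{(x,y):x\ne x_1,\ y\ne x,\ \sigma(g(x,y))<1/n\}$$
meets $\{x\}\times K$ for every $x\in F$. By compactness of $F$, some compact $B_n'\subset B_n$ has the same property. Let $\chi_n:K\times K\to[0,1]$ be continuous, equal to $1$ on $B_n'$ and to $0$ off $B_n$.

The problem $g-\chi_ne/n$ has the same diagonal as $g$. It is solved by $x_1$ and has no solution in $F$. Assemble these problems into a family as in Theorem 5.3(ii). ∎

## 7. Applications

We first recover [17, Theorem 6.3]. Its extra hypothesis is needed only at the reference parameter, and only between solutions.

**Corollary 7.1.** *Let $C$ be any solid pointed convex cone, and let an admissible family pass through $(K,g)$ at $t_0$. Suppose that for all distinct $x_1,x_2\in S$, all $x\in(x_1,x_2)$ and all $y\in K$,*
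$$g(x,y)\in g(x_j,y)+\operatorname{int}C\qquad\text{for }j=1\text{ or }j=2.$$
*Then $\Omega$ is continuous at $t_0$.*

*Proof.* If $S$ is a singleton, then $S=N$ has index $1$, so $S=E$. Otherwise the open segments between solutions consist of strict solutions, so $S=\operatorname{cl}S^+$. In both cases (8) holds, and Theorem 6.3 applies. ∎

Next we characterize Hölder and Lipschitz stability under joint perturbations.

**Corollary 7.2.** *Let $\mathfrak X$ be normed, $C=\mathbb R^k_+$ and $0<\alpha\le1$. Let $g$ be Lipschitz on $X\times X$, and let $(K,g)$ be admissible, where $K\subset X$. The following are equivalent.*

(i) *$\mu(r)=O(r^\alpha)$ as $r\downarrow0$.*

(ii) *There is a constant $c$ such that $\mathcal H(S(h),S)\le c\,\varepsilon^\alpha$ for every admissible $(L,h)$ with $L\subset X$ and*
$$\varepsilon:=\mathcal H(K,L)+\max_{L\times L}|h-g|\le1.$$

*Proof.* Let $\kappa$ be a Lipschitz constant of $g$ for the maximum norm on $X\times X$. For every $\delta>\varepsilon$, the problem $(L,h)$ is $(\delta,(1+\kappa)\delta)$-close to $(K,g)$. Since $\mu\le\operatorname{diam}K$, Theorem 6.1(ii) shows that (i) implies (ii). For the converse, take $L=K$ and use Theorem 6.1(i). ∎

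Finally we treat, for jointly continuous data, the strictly monotone situation of [6, 11]. Cone-convexity is weakened to cone-quasiconvexity.

**Corollary 7.3.** *Let $C$ be any solid pointed convex cone. Let an admissible family with $f(p,x,x)\in C$ for all $p,x$ pass through $(K,g)$ at $t_0$. Suppose that $g(x,x_0)\notin\operatorname{cl}C$ whenever $x_0\in S$ and $x\in K\setminus\{x_0\}$. Then $\Omega$ is continuous at $t_0$.*

The last hypothesis holds, for instance, if $g(x,y)+g(y,x)\in-\operatorname{int}C$ for $x\ne y$.

*Proof.* Fix $x_0\in S$. Put $z(x)=f(p_0,x,x_0)$ and $c(x)=z(x)+\sigma(-z(x))e$, so that $\sigma(-c(x))=0$. Let $f'(p,x,y)=f(p,x,y)-c(x)$.

Monotonicity of $\sigma$ gives $\sigma(f'(p,x,x))\ge0$, so $(A,f')$ is admissible. Sublinearity gives $\sigma\circ f'\le\sigma\circ f$, so every solution for $f'$ is a solution for $f$. For $x\in K\setminus\{x_0\}$,
$$\sigma(f'(p_0,x,x_0))=-\sigma(-z(x))<0.$$
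Hence $x_0$ is the only solution for $f'$ at $t_0$. By Corollary 7.1 it persists for $f'$, and therefore for $f$. Upper semicontinuity follows from Proposition 4.1, applied to $\sigma\circ f$. ∎

**Remark 1.** Each exactness statement refers to its stated class of perturbations. For cones other than $\mathbb R^k_+$, we have not shown that the extremal perturbations can be chosen $C$-quasiconvex. For vector problems in the smaller class where $f(p,x,x)\in C$, we claim only the upper bounds and the sufficient conditions. We do not claim that the factor $3$ in Theorem 6.1(ii) is optimal.
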